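\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
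\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The number of control sets of one-input LCSs\\ on the group of proper motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all the control sets, with or without interior, of a one-input linear control system on $SE(2)$ with bounded controls that satisfies the Lie algebra rank condition. There are one, two or a continuum of them. On an open set of parameters, the last two alternatives are both dense, and a rotation number decides between them. The Gelfond--Schneider theorem implies that this number is irrational whenever the parameters are rational.
\end{abstract}

\section{Introduction}

The control sets of a control system are the maximal regions in which the system can remain forever and can be steered, at least approximately, between any two states. Most of the theory deals with control sets that have interior points. The remaining ones are also part of the recurrent behavior of the system: they include, for instance, equilibria and periodic motions that can be sustained but cannot be recovered once they are abandoned.

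For a linear control system (LCS) on $\R^2$ whose drift has nonreal eigenvalues, the complete list is short. By \cite{ADM}, there is one control set if the trace of the drift is nonpositive. If the trace is positive there are two, namely an open region and the periodic orbit that surrounds it.

One-input LCSs on the group of proper motions $SE(2)$ were studied by Ayala, Da Silva and Otero Robles \cite{ADO} under the Lie algebra rank condition. Here the drift determines a matrix $A$ with eigenvalues $\lambda\pm i\mu$, and the control, normalized to be the angular velocity, ranges over a compact interval $\Omega$. For $\lambda>0$ they obtained a bounded open control set. When $\mu\in\Omega$, they also found control sets on its boundary. When $\mu\notin\Omega$, they left open whether the boundary of the associated planar control set is a periodic orbit \cite[Remark 3.8]{ADO}.

In this article we ask how many control sets such a system has. The answer is one, two or a continuum, and Theorem \ref{main} lists them in every case. When $\lambda>0$ and $\mu\notin\Omega$, the answer is arithmetic. The open control set is then a solid torus, and its boundary carries a flow with a rotation number $\varrho$, determined by an explicit transcendental equation. If $\varrho$ is irrational, the boundary is a single control set. If $\varrho$ is rational, it splits into a continuum of periodic orbits, each of which is a control set.

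Theorem \ref{resonance} locates these resonances. They are dense and have measure zero. For $\Omega=[-r,r]$, each positive rational value of $\varrho$ occurs exactly once as $r$ runs through $(0,|\mu|)$. Nevertheless, no resonance has rational parameters, because $\rme^{\pi}$ is transcendental. For example, the LCS
\begin{equation}\label{example}
\dot t=u,\qquad \dot v=(1+i)v+u\rme^{it},\qquad |u|\leq r,
\end{equation}
on $SE(2)=S^1\times\C$ has exactly two control sets for every rational $r>0$, and a continuum of them for every $r$ in a countable dense subset of $(0,1)$.

The proofs start from the reduction to a planar system given in \cite{ADO}, and Section 3 studies the boundary of the planar control set. The main difficulty is that control sets are defined by approximate controllability. A solution that leaves the boundary torus very slightly, and runs for a very long time, might drift from one periodic orbit to another. We exclude this with an estimate that does not depend on the elapsed time. Section 4 lifts the planar results to the group and analyzes the rotation number.

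We finish with the related literature. The results of \cite{ADO} have been extended to three-dimensional solvable nonnilpotent groups \cite{DGO}, to a model of the visual cortex \cite{DKA} and to $SE(3)$ \cite{DD}; see also \cite{DS} for general solvable groups. For nondegenerate drifts these works concentrate on the control set with nonempty interior. As far as we know, the complete list of control sets on $SE(2)$ and its arithmetic nature are new. On the planar side, it is classical that boundaries of invariant sets are formed by arcs of extremal vector fields \cite{Dav,MRL}, and Nilsson, Boscain, Sigalotti and Newling \cite{NBSN} characterized the minimal invariant set of a stable system switching between two affine foci. Up to time reversal, that setting covers the closure of our planar control set, so we claim no novelty for the qualitative shape of its boundary. We derive this shape independently because we need its support function and its period. Transcendence theory has been applied to reachability before, for a different purpose, in decision problems for linear differential equations \cite{COW}.

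\section{Preliminaries}

Here we fix the terminology, state the results of \cite{ADO} that we use, and reduce our question to the boundary of the open control set. A general reference is \cite{CK}.

\subsection{Control-affine systems and control sets}

Consider on a manifold $M$ a system $\dot x=f_0(x)+uf_1(x)$, with $u$ in a compact interval $\Omega$, whose solutions $\varphi(s,x,{\bf u})$ exist for all times. The set $\UC$ of controls consists of the piecewise constant functions $\R\to\Omega$ with finitely many discontinuities in each bounded interval. We write $\OC^+(x)$ for the set of points reachable from $x$ in nonnegative time, and $\OC^-(x)$ for the set of points from which $x$ is reachable. The Lie algebra rank condition (LARC) requires that the Lie algebra generated by $f_0$ and $f_1$ span every tangent space. It implies that, for every $\varepsilon>0$, the set reachable from $x$ in time at most $\varepsilon$ has nonempty interior.

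\begin{definition}\label{control}
A \emph{control set} is a maximal element, for inclusion, among the nonempty sets $D\subset M$ such that:
\begin{enumerate}
\item each $x\in D$ admits ${\bf u}\in\UC$ with $\varphi(s,x,{\bf u})\in D$ for all $s\geq0$;
\item $D\subset\overline{\OC^+(x)}$ for each $x\in D$.
\end{enumerate}
\end{definition}

By continuous dependence on initial conditions, the relation $y\in\overline{\OC^+(x)}$ is transitive. Hence conditions 1 and 2 pass to unions of sets with a common point. It follows that distinct control sets are disjoint, and that every nonempty set satisfying 1 and 2 lies in exactly one control set.

\subsection{Linear control systems on $SE(2)$}

We identify $\R^2$ with $\C$ and write $SE(2)=S^1\times\C$, where $S^1=\R/2\pi\Z$ and $(t_1,v_1)(t_2,v_2)=(t_1+t_2,v_1+\rme^{it_1}v_2)$. Linear and left-invariant vector fields have, respectively, the forms
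$$\XC(t,v)=\bigl(0,Av+i(1-\rme^{it})\xi\bigr)\qquad\mbox{and}\qquad Y^L(t,v)=(\alpha,\rme^{it}\eta),$$
where $\alpha\in\R$, $\xi,\eta\in\C$, and $A$ is multiplication by a complex number $\lambda+i\mu$ (see \cite[Section 2.2]{ADO}). In particular, $\tr A=2\lambda$. A one-input LCS is a system
$$\dot g=\XC(g)+uY^L(g),\qquad u\in\Omega=[u^-,u^+],\qquad u^-<0<u^+.\eqno{(\Sigma_{SE(2)})}$$
It satisfies the LARC if and only if $\alpha\neq0$ and $\alpha\xi+A\eta\neq0$. \emph{From now on we assume the LARC, and we rescale the control so that $\alpha=1$.} For a general $\alpha$, the interval $\Omega$ must be replaced by $\alpha\Omega$ in all the statements.

Suppose that $\lambda\neq0$. Composing the conjugation of \cite[Proposition 2.3]{ADO} with a similarity of the plane, we introduce the coordinate
$$z=\frac{\lambda}{i(\xi+A\eta)}\Bigl(\rme^{-it}(v+iA^{-1}\xi)+i\eta\Bigr).$$
Differentiation shows that, in the coordinates $(t,z)$, the system consists of the equation $\dot t=u$ and the planar system
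$$\dot z=f_w(z):=(\lambda+iw)z-\lambda,\qquad w:=\mu-u\in[a,b],\eqno{(\Sigma_{\R^2})}$$
where $a=\mu-u^+$ and $b=\mu-u^-$. We always use these coordinates when $\lambda\neq0$. The only zero of $f_w$ is $z_w=\lambda/(\lambda+iw)$. For any control, the time-$s$ map of $\Sigma_{\R^2}$ is a similarity with linear part $\exp\bigl(\lambda s+i\int_0^sw\bigr)$.

\begin{theorem}\label{known}
{\rm(\cite[Theorems 3.6 and 4.1, Section 4.2]{ADO})} If $\lambda=0$ and $\mu\neq0$, then $\Sigma_{SE(2)}$ is controllable. If $\lambda\neq0$, then $\Sigma_{\R^2}$ has a bounded control set $\CC$ such that $S^1\times\CC$ is the only control set of $\Sigma_{SE(2)}$ with nonempty interior. For $\lambda<0$, the set $\CC$ is compact and positively invariant. For $\lambda>0$, it is open, negatively invariant, and contains $z_w$ for every nonzero $w\in[a,b]$.
\end{theorem}

The following distance argument comes from \cite{ADM,ADO}.

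\begin{proposition}\label{closure}
If $\lambda\neq0$, every control set of $\Sigma_{SE(2)}$ lies in $S^1\times\overline{\CC}$.
\end{proposition}

\begin{proof}
Put $\delta(t,z)=\dist(z,\overline{\CC})$. The flow maps of $\Sigma_{\R^2}$ are similarities, so the invariance of $\overline{\CC}$ gives, for $s\geq0$,
$$\delta(\varphi(s,g,{\bf u}))\leq\rme^{\lambda s}\delta(g)\ \mbox{ if }\lambda<0,\qquad \delta(\varphi(s,g,{\bf u}))\geq\rme^{\lambda s}\delta(g)\ \mbox{ if }\lambda>0.$$
Let $g$ belong to a control set $D$, and choose ${\bf u}$ with $g'=\varphi(1,g,{\bf u})\in D$. Then $g\in\overline{\OC^+(g')}$. For $\lambda<0$ we get $\delta(g)\leq\delta(g')\leq\rme^{\lambda}\delta(g)$, and for $\lambda>0$ we get the opposite inequalities. In both cases $\delta(g)=0$.
\end{proof}

\section{The boundary of the control set on $\R^2$}

Throughout this section $\lambda>0$. The change $(t,z,u)\mapsto(-t,\bar z,-u)$ replaces $(\mu,\Omega)$ by $(-\mu,-\Omega)$, so we also assume $\mu\geq0$. Then $b>0$, and $\mu\notin\Omega$ if and only if $a>0$.

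We will observe the solutions from a frame that turns with the control. If $z(s)$ is a solution with control $w(s)$, and $\vartheta(s)$ satisfies $\dot\vartheta=w$, then $x+iy:=\rme^{-i\vartheta}z$ satisfies
\begin{equation}\label{frame}
\dot x=\lambda(x-\cos\vartheta),\qquad \dot y=\lambda(y+\sin\vartheta).
\end{equation}
The vector $\rme^{i\vartheta}$ plays the role of the adjoint direction in Pontryagin's maximum principle.

\subsection{The period equations}

The equations in the next lemma will determine the period of the boundary.

\begin{lemma}\label{period}
Let $\lambda>0$ and $0<a<b$. There is exactly one pair of positive numbers $s_a,s_b$ such that
\begin{equation}\label{P1}
as_a+bs_b=2\pi
\end{equation}
and, with $T=s_a+s_b$ and $\phi=as_a$,
\begin{equation}\label{P2}
(\lambda^2+ab)(\rme^{\lambda T}-1)\sin\phi=\lambda(b-a)\bigl[\rme^{\lambda s_a}+\rme^{\lambda s_b}-(\rme^{\lambda T}+1)\cos\phi\bigr].
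\end{equation}
This pair is a real-analytic function of $(\lambda,a,b)$, and it satisfies $s_a>s_b$ and $0<\phi<\pi$.
\end{lemma}

\begin{proof}
For $\zeta=X+iY$ with $X>0$, define
$$\Psi(\zeta)=\int_{-1/2}^{1/2}\rme^{\zeta\sigma}d\sigma=\frac{2\sinh(\zeta/2)}{\zeta}.$$
This function has no zeros in the half-plane $X>0$. Let $\Theta$ be the continuous branch of $\arg\Psi$ that vanishes on the real axis. From $\Psi'/\Psi=\frac12\coth(\zeta/2)-1/\zeta$ and the partial fraction expansion of $\coth$, we obtain
$$\Theta_Y=\re\frac{\Psi'}{\Psi}=\sum_{k\in\Z\setminus\{0\}}\frac{X}{X^2+(Y-2\pi k)^2},$$
$$\Theta_X=\im\frac{\Psi'}{\Psi}=\frac{Y}{X^2+Y^2}-\frac{\sin Y}{2(\cosh X-\cos Y)}.$$
We claim that
\begin{equation}\label{Theta}
\Theta_X>0,\quad\Theta_Y>0\quad\mbox{and}\quad0<\Theta<\pi\qquad\mbox{for }X>0,\ 0<Y\leq2\pi.
\end{equation}
The inequality $\Theta_Y>0$ is clear, and it gives $\Theta>0$. Since $\sinh(\zeta/2)$ stays in the closed upper half-plane, $\Theta\leq\pi-\arg\zeta<\pi$. The inequality $\Theta_X>0$ is clear when $\sin Y\leq0$. For $0<Y<\pi$, it follows by adding
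$$2Y(\cosh X-1)>X^2\sin Y\qquad\mbox{and}\qquad2Y(1-\cos Y)>Y^2\sin Y,$$
where the second inequality is equivalent to $\tan(Y/2)>Y/2$.

Now let $s_a,s_b>0$ satisfy (\ref{P1}), and put $\zeta_a=(\lambda+ia)s_a$ and $\zeta_b=(\lambda+ib)s_b$. Expanding the hyperbolic sines shows that $\Psi(\zeta_a)\overline{\Psi(\zeta_b)}$ is a positive multiple of
$$\bigl(\lambda^2+ab+i\lambda(b-a)\bigr)\bigl(\rme^{\lambda s_a}+\rme^{\lambda s_b}-\rme^{\lambda T+i\phi}-\rme^{-i\phi}\bigr).$$
Therefore, using $0<\Theta<\pi$,
\begin{equation}\label{level}
(\ref{P2})\quad\iff\quad\Psi(\zeta_a)\overline{\Psi(\zeta_b)}\in\R\quad\iff\quad\Theta(\zeta_a)=\Theta(\zeta_b).
\end{equation}
Use (\ref{P1}) to regard $\Theta(\zeta_a)-\Theta(\zeta_b)$ as a function of $s_a\in(0,2\pi/a)$. Its derivative is positive by (\ref{Theta}). Since $\Psi(\zeta)\to1$ as $\zeta\to0$, its limit is negative at the left endpoint and positive at the right endpoint. Hence it has a unique zero, which is analytic in the parameters by the implicit function theorem.

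Finally, if $s_a\leq s_b$, then $as_a<bs_b$, and (\ref{Theta}) gives $\Theta(\zeta_a)<\Theta(\zeta_b)$. Thus $s_a>s_b$ at the solution. Then (\ref{Theta}) and (\ref{level}) force $as_a<bs_b$, that is, $\phi<\pi$.
\end{proof}

\subsection{The case $\mu\notin\Omega$}

Here $0<a<b$. We first construct the function that will be the support function of $\overline{\CC}$. It solves $\lambda(h-\cos\vartheta)=\max\{ah',bh'\}$, the Hamilton--Jacobi--Bellman equation of a discounted problem on the circle.

\begin{lemma}\label{support}
There are a $2\pi$-periodic $C^1$ function $h$ and numbers $0<\vartheta_1<\pi<\vartheta_2<2\pi$ with the following properties. Let $w_*$ be the $2\pi$-periodic function equal to $b$ on $[\vartheta_1,\vartheta_2)$ and to $a$ on $[\vartheta_2,\vartheta_1+2\pi)$. Then:
\begin{itemize}
\item[(i)] $w_*h'=\lambda(h-\cos\vartheta)$, and $(w_*-w)h'\geq0$ for all $w\in[a,b]$;
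\item[(ii)] $|h'|^{-1/2}$ is integrable on $[0,2\pi]$;
\item[(iii)] $\vartheta_2-\vartheta_1=bs_b$ and $\vartheta_1+2\pi-\vartheta_2=as_a$, with $s_a,s_b$ as in Lemma \ref{period}.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F(x)=\lambda x/b$ for $x\geq0$ and $F(x)=\lambda x/a$ for $x\leq0$, and consider the scalar equation
$$k'(\vartheta)=F(k(\vartheta))+\sin\vartheta.$$
The difference quotients of $F$ lie in $[\lambda/b,\lambda/a]$. Hence the map $k(2\pi)\mapsto k(0)$ is a contraction of $\R$, and there is a unique $2\pi$-periodic solution $k$. Since $k\not\equiv0$ and $\int_0^{2\pi}F(k)=0$, this solution takes both signs.

Write $F(k)=pk$ with $p$ bounded and measurable, and put $G(\vartheta)=k(\vartheta)\exp(-\int_0^\vartheta p)$. Then $G$ has the sign of $k$, and $G'=\exp(-\int_0^\vartheta p)\sin\vartheta$. Thus $G(0)$ is the minimum of $G$ on $[-\pi,\pi]$, and $G(\pi)$ is its maximum on $[0,2\pi]$. Consequently $k(0)<0<k(\pi)$. As $G$ is strictly monotone on $[0,\pi]$ and on $[\pi,2\pi]$, the function $k$ has exactly one zero $\vartheta_1\in(0,\pi)$ and exactly one zero $\vartheta_2\in(\pi,2\pi)$. They are simple, because $k'(\vartheta_j)=\sin\vartheta_j\neq0$.

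Define $h=k+\cos\vartheta$. Then $h'=F(k)=\lambda k/w_*$, which gives (i) and (ii).

For (iii), define $s_a,s_b$ by the stated formulas, so that (\ref{P1}) holds, and let $m=(\vartheta_1+\vartheta_2)/2$. Since $G$ vanishes at $\vartheta_1$, $\vartheta_2$ and $\vartheta_1+2\pi$,
$$\int_{\vartheta_1}^{\vartheta_2}\rme^{-\lambda\vartheta/b}\sin\vartheta\,d\vartheta=0=\int_{\vartheta_2}^{\vartheta_1+2\pi}\rme^{-\lambda\vartheta/a}\sin\vartheta\,d\vartheta.$$
Substitute $\vartheta=m-bs_b\sigma$ in the first integral and $\vartheta=m+\pi-as_a\sigma$ in the second. The two equalities then say that $\rme^{-im}\Psi(\zeta_b)$ and $\rme^{-im}\Psi(\zeta_a)$ are real. By (\ref{level}), equation (\ref{P2}) holds.
\end{proof}

\bigskip

Let us define
$$P(\vartheta)=\bigl(h(\vartheta)+ih'(\vartheta)\bigr)\rme^{i\vartheta},\qquad\tau(\vartheta)=\int_0^\vartheta\frac{d\sigma}{w_*(\sigma)},$$
$$E(z,\vartheta)=\re(\rme^{-i\vartheta}z)-h(\vartheta).$$
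The map $\tau$ is an increasing homeomorphism of $\R$ with $\tau(\vartheta+2\pi)=\tau(\vartheta)+T$. By (\ref{frame}) and Lemma \ref{support}(i), along any solution of $\Sigma_{\R^2}$ and any $\vartheta$ with $\dot\vartheta=w$ we have
\begin{equation}\label{key}
\frac{d}{ds}E(z,\vartheta)=\lambda E(z,\vartheta)+|w-w_*(\vartheta)|\,|h'(\vartheta)|.
\end{equation}

\begin{theorem}\label{planar}
If $\lambda>0$ and $0<a<b$, then $\CC$ is the interior of a strictly convex compact set with support function $h$. Moreover:
\begin{enumerate}
\item $P:S^1\to\partial\CC$ is a homeomorphism, and $P(\vartheta)$ is the only $z\in\overline{\CC}$ with $E(z,\vartheta)=0$;
\item $\partial\CC$ is a periodic orbit of period $T$, along which $w=a$ for time $s_a$ and $w=b$ for time $s_b$.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare $\CC$ with the compact convex set
$$Q=\{z\in\C;\ E(z,\vartheta)\leq0\mbox{ for all }\vartheta\}.$$

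\begin{itemize}
\item[(a)] Away from the jumps of $w_*$, Lemma \ref{support}(i) gives $w_*h''=\lambda(h'+\sin\vartheta)$. Hence
\begin{align*}
\rme^{-i\vartheta}f_{w_*}(P)&=(\lambda h-w_*h'-\lambda\cos\vartheta)+i(w_*h+\lambda h'+\lambda\sin\vartheta)\\
&=iw_*(h+h'')=w_*\rme^{-i\vartheta}P'.
\end{align*}
Given $\vartheta_0$, put $\vartheta(s)=\tau^{-1}(\tau(\vartheta_0)+s)$. Then $\dot\vartheta=w_*(\vartheta)$, so $P(\vartheta(s))$ is a $T$-periodic solution for the piecewise constant control $w_*(\vartheta(s))$.

\item[(b)] If $E(z,\vartheta)>0$ for some $\vartheta$, then (\ref{key}) shows that every solution starting at $z$ is unbounded in positive time. Therefore $Q$ contains $\CC$ and $P(S^1)$. In particular, $Q$ has nonempty interior. Since $E(P(\vartheta),\vartheta)=0$, the support function of $Q$ is $h$, and $P(\vartheta)\in\partial Q$.

If $z\in Q$ and $E(z,\vartheta)=0$, then $\vartheta$ maximizes $E(z,\cdot)$. So $\im(\rme^{-i\vartheta}z)=h'(\vartheta)$, that is, $z=P(\vartheta)$. Thus each supporting line meets $Q$ in a single point. It follows that $Q$ is strictly convex and that $\partial Q=P(S^1)$.

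\item[(c)] The map $P$ is injective on $S^1$. Indeed, suppose that $P(\vartheta)=P(\vartheta')$ with $0<\vartheta'-\vartheta\leq\pi$. If $\vartheta'-\vartheta=\pi$, then $Q$ lies in a line, which is false. Otherwise, all the directions between $\vartheta$ and $\vartheta'$ are outer normals at the same point, and $P$ is constant on $[\vartheta,\vartheta']$. One of the two constant-control arcs in (a) is then an equilibrium. The other arc is closed, so it is also a point, because $f_w$ has no nonconstant periodic solutions. Hence $\partial Q$ is a point, which is again false.

\item[(d)] The time-$T$ map of the control in (a) is an expanding similarity that fixes $P(\vartheta_0)$. Its inverse maps $\CC$ into $\CC$, so $P(\vartheta_0)\in\overline{\CC}$. Hence $\partial Q\subset\overline{\CC}$. Given $z\in Q$, choose $w$ with $z\neq z_w$. The integral curve of $f_w$ starting at $z$ is unbounded, so it meets $\partial Q$. By negative invariance, $z\in\overline{\CC}$. Thus $Q=\overline{\CC}$.

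Finally, let $z\in\inner Q$. For small $\varepsilon>0$, the set reachable from $z$ in time at most $\varepsilon$ lies in $\overline{\CC}$. It has nonempty interior by the LARC, so it meets $\CC$. Hence $z\in\CC$, and $\CC=\inner Q$.
\end{itemize}
\end{proof}

\bigskip

The next estimate says that a solution which starts on $\partial\CC$ and ends near $\overline{\CC}$ keeps pace with the periodic orbit, however long it runs.

\begin{proposition}\label{rigid}
Let $\lambda>0$ and $0<a<b$. There is a constant $K=K(\lambda,a,b)$ with the following property. Let $z(s)$, $0\leq s\leq\ell$, be a solution with control $w$ and $z(0)=P(\vartheta_0)$. Put $\vartheta(s)=\vartheta_0+\int_0^sw$ and $\varepsilon=\dist(z(\ell),\overline{\CC})$. Then
$$0\leq E(z(\ell),\vartheta(\ell))\leq\varepsilon\qquad\mbox{and}\qquad|\tau(\vartheta(\ell))-\tau(\vartheta_0)-\ell|\leq K\varepsilon^{1/3}.$$
\end{proposition}

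\begin{proof}
Write $\nu(s)=|w(s)-w_*(\vartheta(s))|\leq b-a$. The function $E(\cdot,\vartheta)$ is $1$-Lipschitz and nonpositive on $\overline{\CC}$, and $E(z(0),\vartheta_0)=0$. So (\ref{key}) gives
$$0\leq\int_0^\ell\nu\,|h'(\vartheta)|\,\rme^{\lambda(\ell-s)}ds=E(z(\ell),\vartheta(\ell))\leq\varepsilon.$$
By H\"older's inequality with exponents $3$ and $3/2$,
$$\int_0^\ell\nu\,ds\leq\varepsilon^{1/3}J^{2/3},\qquad\mbox{where}\qquad J=\int_0^\ell\nu\,|h'(\vartheta)|^{-1/2}\rme^{-\lambda(\ell-s)/2}ds.$$
We change to the variable $\sigma=\vartheta(\ell)-\vartheta(s)$. Since $\dot\vartheta\geq a$ and $\sigma\leq b(\ell-s)$,
$$J\leq\frac{b-a}{a}\int_0^\infty\frac{\rme^{-\lambda\sigma/(2b)}}{|h'(\vartheta(\ell)-\sigma)|^{1/2}}\,d\sigma\leq\frac{b-a}{a(1-\rme^{-\pi\lambda/b})}\int_0^{2\pi}|h'|^{-1/2}.$$
The last expression is finite by Lemma \ref{support}(ii), and it depends only on $(\lambda,a,b)$. The result follows from
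$$\Bigl|\frac{d}{ds}\tau(\vartheta(s))-1\Bigr|=\Bigl|\frac{w}{w_*}-1\Bigr|\leq\frac{\nu}{a}.$$
\end{proof}

\subsection{The case $\mu\in\Omega$}

Now $a\leq0<b$, and $z_0=1$ is an equilibrium of $\Sigma_{\R^2}$. Every solution satisfies
\begin{equation}\label{disc}
\frac{d}{ds}\bigl(|z|^2-1\bigr)=\lambda\bigl(|z|^2-1\bigr)+\lambda|z-1|^2.
\end{equation}
Solutions starting outside the closed unit disc are therefore unbounded, so the open set $\CC$ lies in the open unit disc. All the integral curves of $f_0$ tend to $1$ in negative time, and hence $1\in\partial\CC$.

It is shown in \cite[Proposition 3.7]{ADO} that $\{1\}$ is a control set. We need a version of this fact that also keeps track of the angle.

\begin{proposition}\label{point}
Let $\lambda>0$ and $a\leq0<b$. Let $z_n(s)$, $0\leq s\leq\ell_n$, be solutions with controls $w_n$ and $z_n(0)=1$. If $z_n(\ell_n)$ converges to a point of $\overline{\CC}$, then this point is $1$, and $\int_0^{\ell_n}w_n\to0$ modulo $2\pi$.
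\end{proposition}

\begin{proof}
By (\ref{disc}),
$$\varepsilon_n:=|z_n(\ell_n)|^2-1=\lambda\int_0^{\ell_n}\rme^{\lambda(\ell_n-s)}|z_n-1|^2ds\geq0,$$
and the hypothesis gives $\varepsilon_n\to0$. Also by (\ref{disc}), $|z_n|$ is nondecreasing. So the curves $z_n$ are uniformly bounded and have a common Lipschitz constant $L$. Put $\delta_n=|z_n(\ell_n)-1|$. Then $\ell_n\geq\delta_n/L$ and $|z_n(s)-1|\geq\delta_n-L(\ell_n-s)$. Hence $\varepsilon_n\geq\lambda\delta_n^3/(3L)$, and $\delta_n\to0$.

Let $\vartheta_n(s)=\int_0^sw_n$. The derivative of $\rme^{-i\vartheta_n}z_n$ is $\lambda\rme^{-i\vartheta_n}(z_n-1)$. By the Cauchy--Schwarz inequality,
$$\bigl|\rme^{-i\vartheta_n(\ell_n)}z_n(\ell_n)-1\bigr|\leq\lambda\int_0^{\ell_n}|z_n-1|\,ds\leq\varepsilon_n^{1/2}.$$
Therefore $\rme^{-i\vartheta_n(\ell_n)}\to1$.
\end{proof}

\begin{proposition}\label{finite}
Let $\lambda>0$ and $a\leq0<b$. Every solution that stays in $\partial\CC$ for all $s\geq0$ reaches the point $1$ in finite time.
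\end{proposition}

\begin{proof}
By Theorem \ref{known}, the only equilibrium in $\partial\CC$ is $1$. So we may assume that the solution $z(s)$ is not constant. It suffices to prove that its control is eventually constant, since an integral curve of $f_w$ that is bounded in positive time is an equilibrium.

\begin{itemize}
\item[(a)] For $w_0\neq w_1$, the vectors $f_{w_0}(z)$ and $f_{w_1}(z)$ are linearly independent unless $z$ lies on the circle $\Gamma=\{|z|^2=\re z\}$. By analyticity, $\Gamma$ contains no arc of a nonconstant integral curve of any $f_w$, as such curves are unbounded. Hence there is $s_0>0$ such that $z(s_0)\notin\Gamma$ and the control equals a constant $w_0$ near $s_0$.

Take $w_1\neq w_0$ in $[a,b]$. The map $(s,\sigma)\mapsto\varphi(\sigma,z(s),w_1)$ is a local diffeomorphism at $(s_0,0)$. It sends $\{\sigma\geq0\}$ into $\C\setminus\CC$, because this set is positively invariant. So there is an open disc, disjoint from $\CC$, whose boundary passes through $z(s_0)$.

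\item[(b)] Transport this disc by the flow of the given control. For each $s\geq s_0$ we obtain an open disc, disjoint from $\overline{\CC}$, whose boundary passes through $z(s)$. The direction from $z(s)$ to its center is $\rme^{i\vartheta(s)}$, where $\dot\vartheta=w$. Write $\rme^{-i\vartheta}z=x+iy$.

For any $c\in[a,b]$, the backward integral curve of $f_c$ from $z(s)$ stays in $\overline{\CC}$, so it does not enter the disc. Thus
$$0\leq\re\bigl(\rme^{-i\vartheta}f_c(z)\bigr)=\lambda(x-\cos\vartheta)-cy.$$
Away from the switching times, equality holds for $c=w(s)$, since the solution also stays in $\overline{\CC}$ in forward time. With (\ref{frame}) we get
\begin{equation}\label{max}
\dot x=\lambda(x-\cos\vartheta)=wy=\max\{ay,by\}\geq0.
\end{equation}
In particular, $w=b$ where $y>0$, and $w=a$ where $y<0$.

\item[(c)] We have $x(s_0)>-1$. Otherwise $|z|\leq1$ and (\ref{max}) would give $y(s_0)=0$ and $\cos\vartheta(s_0)=-1$, so that $z(s_0)=1\in\Gamma$. Hence the nondecreasing function $x$ has a limit $x_\infty\in(-1,1]$. The function $\dot x=\lambda(x-\cos\vartheta)$ is Lipschitz and integrable, so it tends to $0$, and $\cos\vartheta\to x_\infty$. After adding a multiple of $2\pi$ to $\vartheta$, there is therefore $s_1\geq s_0$ such that $\vartheta(s)\in(-\pi,\pi)$ for all $s\geq s_1$.

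\item[(d)] Suppose that $y$ vanishes at both ends of a bounded interval in $[s_1,\infty)$ and is positive inside it. By (\ref{frame}), the derivative of $\rme^{-\lambda s}y$ has the sign of $\vartheta$. So $\vartheta$ is positive at some time in the interval and negative at a later one. This contradicts $\dot\vartheta=b>0$. In the same way, $\dot\vartheta=a\leq0$ excludes such an interval on which $y$ is negative.

Hence, for large $s$, either $y\equiv0$ or $y$ never vanishes. In the first case $\sin\vartheta\equiv0$ by (\ref{frame}), so $w\equiv0$. In the second case $w\equiv a$ or $w\equiv b$.
\end{itemize}
\end{proof}

\section{Control sets and resonances of LCSs on $SE(2)$}

We can now state the main results. Consider the open set of parameters
$$\PC=\{(\lambda,\mu,u^-,u^+)\in\R^4;\ \lambda>0,\ u^-<0<u^+,\ \mu\notin[u^-,u^+]\}.$$
For a point of $\PC$, let $a$ and $b$ be the smallest and the largest value of $|\mu-u|$ for $u\in\Omega$, and let $T$ be given by Lemma \ref{period}. The \emph{rotation number} of the system is
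$$\varrho=\frac{|\mu|\,T}{2\pi}-1,$$
and we call the system \emph{resonant} if $\varrho\in\Q$.

\begin{theorem}\label{main}
Let $\Sigma_{SE(2)}$ be a one-input LCS satisfying the LARC, normalized so that $\alpha=1$. The complete list of its control sets is as follows.
\begin{enumerate}
\item If $A=0$: the lines $\{0\}\times(v+\R\xi)$, $v\in\C$.
\item If $A\neq0$ and $\tr A\leq0$: a single control set, which is $SE(2)$ if $\tr A=0$ and $S^1\times\CC$ if $\tr A<0$.
\item If $\tr A>0$: in the coordinates $(t,z)$, the open set $S^1\times\CC$ together with
\begin{itemize}
\item[3.1.] the singletons $\{(t,1)\}$, $t\in S^1$, if $\mu=0$;
\item[3.2.] the circle $S^1\times\{1\}$, if $\mu\in\Omega\setminus\{0\}$;
\item[3.3.] the torus $S^1\times\partial\CC$, if $\mu\notin\Omega$ and $\varrho\notin\Q$;
\item[3.4.] a continuum of periodic orbits that partition $S^1\times\partial\CC$, if $\mu\notin\Omega$ and $\varrho\in\Q$. If $\varrho=p/q$ in lowest terms with $q\geq1$, each of them has period $qT$ and winds $|p|$ times around $S^1$ and $q$ times around $\partial\CC$.
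\end{itemize}
\end{enumerate}
\end{theorem}

The control sets in items 2, 3.1 and 3.2 were found in \cite{ADO}. In those cases the theorem adds that there are no others.

\begin{theorem}\label{resonance}
The rotation number $\varrho:\PC\to\R$ has the following properties.
\begin{enumerate}
\item It is real-analytic and has no critical points. Hence the resonant parameters form a countable union of analytic hypersurfaces, which is dense in $\PC$ and has Lebesgue measure zero.
\item For fixed $\lambda>0$ and $\mu\neq0$, and $\Omega=[-r,r]$, the map $r\mapsto\varrho$ is an increasing bijection from $(0,|\mu|)$ onto $(0,+\infty)$.
\item If $u^-/\mu$ and $u^+/\mu$ are rational, and one of the numbers $\lambda/\mu$ and $\rme^{\pi\lambda/\mu}$ is algebraic, then $\varrho$ is irrational.
\end{enumerate}
\end{theorem}

Theorem \ref{main} is proved in Sections 4.1 and 4.2, and Theorem \ref{resonance} in Section 4.3. When $\lambda>0$ we assume, as before, that $\mu\geq0$.

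\subsection{The case $\tr A\leq0$}

If $A\neq0$, item 2 follows from Theorem \ref{known}, Proposition \ref{closure} and the disjointness of control sets.

Let $A=0$, so that $\xi\neq0$ by the LARC. As in \cite[Section 4.1]{ADO}, replace $v$ by $v-i(1-\rme^{it})\eta$. This change fixes $\{0\}\times\C$ pointwise and turns the system into
$$\dot t=u,\qquad\dot v=\bigl(\sin t+i(1-\cos t)\bigr)\xi.$$
The function $\im(v/\xi)$ is nondecreasing along solutions, so it is constant on each control set. A solution that stays in a control set therefore has $t\equiv0$. Thus, as observed in \cite{ADO}, each control set lies in one of the lines of item 1.

It remains to see that each line satisfies conditions 1 and 2 of Definition \ref{control}. Its points are equilibria for $u=0$. Given $c\in\R\setminus\{0\}$, take a small $\varepsilon$ with the sign of $c$. Starting at $(0,v)$, move to $t=\varepsilon$ with $u=u^+$ or $u=u^-$, and then apply $u=0$ for time $c/\sin\varepsilon$. The endpoint is
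$$\bigl(\varepsilon,\ v+c\xi+ic\tan(\varepsilon/2)\xi+O(\varepsilon^2)\bigr),$$
which tends to $(0,v+c\xi)$ as $\varepsilon\to0$. This proves item 1.

\subsection{The case $\tr A>0$}

By Proposition \ref{closure}, every control set other than $S^1\times\CC$ lies in $\T:=S^1\times\partial\CC$.

Assume first that $\mu\in\Omega$, and let $D\subset\T$ be a control set. By condition 1 of Definition \ref{control} and Proposition \ref{finite}, $D$ contains a point $g=(t_0,1)$. By condition 2 and Proposition \ref{point},
$$D\subset\overline{\OC^+(g)}\cap\T\subset S^1\times\{1\}.$$
If $\mu\neq0$, this circle is a periodic orbit for $u=\mu$, and 3.2 follows. If $\mu=0$, then $\dot t=-w$, and the last assertion of Proposition \ref{point} gives $D=\{g\}$. Every point $(t,1)$ is then an equilibrium, so it lies in a control set, and 3.1 follows.

Assume now that $\mu\notin\Omega$. By Theorem \ref{planar}, the map
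$$\chi:\T\to S^1\times S^1,\qquad\chi(t,P(\vartheta))=\Bigl(t+\vartheta,\ \frac{2\pi}{T}\tau(\vartheta)\Bigr),$$
is a homeomorphism. The feedback $w=w_*(\vartheta)$ defines a flow $\Phi_s$ on $\T$ whose orbits are solutions of $\Sigma_{SE(2)}$. Along them $\dot t+\dot\vartheta=u+w=\mu$ and $\frac{d}{ds}\tau(\vartheta)=1$, so that
\begin{equation}\label{linear}
\chi(\Phi_s(g))=\chi(g)+s\Bigl(\mu,\frac{2\pi}{T}\Bigr).
\end{equation}
Let $M(g)$ be the closure of $\{\Phi_s(g);\ s\geq0\}$. We claim that
\begin{equation}\label{claim}
\overline{\OC^+(g)}\cap\T=M(g)\qquad\mbox{for all }g\in\T.
\end{equation}

The inclusion $\supset$ is clear. For the other one, let $g=(t_0,P(\vartheta_0))$ and $\bar g=(\bar t,P(\bar\vartheta))$. Let $(t_n(s),z_n(s))$, $0\leq s\leq\ell_n$, be solutions starting at $g$, with controls $w_n$, whose endpoints converge to $\bar g$. Put $\beta_n=\vartheta_0+\int_0^{\ell_n}w_n$.

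\begin{itemize}
\item[(a)] By Proposition \ref{rigid}, $E(z_n(\ell_n),\beta_n)\to0$. So each accumulation point $\beta\in S^1$ of $(\beta_n)$ satisfies $E(P(\bar\vartheta),\beta)=0$. By item 1 of Theorem \ref{planar}, $\beta=\bar\vartheta$. Thus $\beta_n\to\bar\vartheta$ in $S^1$.

\item[(b)] The relation $u+w=\mu$ and Proposition \ref{rigid} give
$$t_n(\ell_n)+\beta_n=t_0+\vartheta_0+\mu\ell_n\qquad\mbox{and}\qquad\tau(\beta_n)=\tau(\vartheta_0)+\ell_n+o(1).$$

\item[(c)] By (a), (b) and (\ref{linear}), $\chi(\Phi_{\ell_n}(g))\to\chi(\bar g)$. Hence $\bar g\in M(g)$, which proves (\ref{claim}).
\end{itemize}

The flow (\ref{linear}) is linear, and the ratio of its frequencies is $\mu T/2\pi=1+\varrho$. If $\varrho$ is irrational, then $M(g)=\T$ for every $g$. If $\varrho$ is rational, every $M(g)$ is a periodic orbit, and a continuum of such orbits partitions $\T$. In both cases $M(g)$ satisfies conditions 1 and 2 of Definition \ref{control}. The control set containing it lies in $\overline{\OC^+(g)}\cap\T$, so it equals $M(g)$ by (\ref{claim}). Since the sets $M(g)$ cover $\T$, there are no other control sets in $\T$.

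Finally, in time $T$ the coordinate $z$ goes once around $\partial\CC$, while $t$ advances by $\mu T-2\pi=2\pi\varrho$. This gives the period and the winding numbers in 3.4, and completes the proof of Theorem \ref{main}.

\subsection{The resonant parameters}

We now prove the three items of Theorem \ref{resonance}.

\bigskip

1. Analyticity follows from Lemma \ref{period}. Adding the same small constant to $\mu$, $u^-$ and $u^+$ leaves $a$, $b$ and $T$ unchanged. So the derivative of $\varrho$ in this direction is $T/2\pi\neq0$. Consequently, the nonempty level sets of $\varrho$ are analytic hypersurfaces and $\varrho$ is an open map, which gives the remaining assertions.

\bigskip

2. Here $a=\mu-r$ and $b=\mu+r$. We denote derivatives with respect to $r$ by a prime and put $\gamma=(bs_b)'$. By (\ref{P1}), $(as_a)'=-\gamma$, and hence
$$s_a'=\frac{s_a-\gamma}{a}\qquad\mbox{and}\qquad s_b'=\frac{\gamma-s_b}{b}.$$
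Differentiating the equality $\Theta(\zeta_a)=\Theta(\zeta_b)$ in (\ref{level}), we get
$$\lambda\Theta_X(\zeta_a)s_a'-\Theta_Y(\zeta_a)\gamma=\lambda\Theta_X(\zeta_b)s_b'+\Theta_Y(\zeta_b)\gamma.$$
If $\gamma\geq s_a$, then (\ref{Theta}) and $s_a>s_b>0$ make the left-hand side negative and the right-hand side positive. Therefore $\gamma<s_a$, and
$$T'=\frac{s_a-\gamma}{a}+\frac{\gamma-s_b}{b}>\frac{s_a-s_b}{b}>0.$$
By (\ref{P1}), $2\pi/b<T<2\pi/a$, so $\varrho\to0$ as $r\to0$.

Suppose that $T$ remains bounded as $r\to\mu$. Then $as_a\to0$ and $s_b\to\pi/\mu$, while $s_a\in(s_b,T)$ stays in a compact subset of $(0,+\infty)$. Hence
$$\Theta(\zeta_a)\to0\qquad\mbox{and}\qquad\Theta(\zeta_b)\to\Theta\Bigl(\frac{\pi\lambda}{\mu}+2\pi i\Bigr)>0,$$
which contradicts (\ref{level}). Thus $\varrho\to+\infty$ as $r\to\mu$.

\bigskip

3. We use the Gelfond--Schneider theorem \cite[Chapter 2]{Baker}: if $c\neq0,1$ is algebraic and $\beta$ is algebraic and not rational, then every value of $c^\beta$ is transcendental.

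Equations (\ref{P1}) and (\ref{P2}) are preserved when $\lambda,a,b$ are divided by $\mu$ and $s_a,s_b$ are multiplied by $\mu$. So we may assume that $\mu=1$, and then $a,b\in\Q$. Suppose that $\varrho\in\Q$. The numbers $s_a,s_b$ solve the nonsingular linear system
$$as_a+bs_b=2\pi,\qquad s_a+s_b=2\pi(1+\varrho).$$
Hence $s_a=m\pi/N$ and $s_b=n\pi/N$ for some positive integers $m,n,N$. In particular $\phi\in\pi\Q$, so $\sin\phi$ and $\cos\phi$ are algebraic. With $x=\rme^{\pi\lambda/N}>1$, equation (\ref{P2}) reads
\begin{equation}\label{poly}
(\lambda^2+ab)(x^{m+n}-1)\sin\phi-\lambda(b-a)\bigl[x^m+x^n-(x^{m+n}+1)\cos\phi\bigr]=0.
\end{equation}

If $\lambda$ is algebraic, then (\ref{poly}) is a polynomial equation for $x$ with algebraic coefficients. It is nontrivial, because the coefficient of $x^m$ is $-\lambda(b-a)$ if $m\neq n$ and $-2\lambda(b-a)$ if $m=n$. So $x$ is algebraic.

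If $x$ is algebraic, then (\ref{poly}) is a polynomial equation for $\lambda$ with algebraic coefficients. The coefficient of $\lambda^2$ is $(x^{m+n}-1)\sin\phi$, which is nonzero since $0<\phi<\pi$. So $\lambda$ is algebraic.

Under our hypothesis, therefore, both $\lambda$ and $\rme^{\pi\lambda}=x^N$ are algebraic. But $\rme^{\pi\lambda}$ is a value of $(-1)^{-i\lambda}$, and $-i\lambda$ is not rational. This contradicts the Gelfond--Schneider theorem and concludes the proof.

\begin{remark}
Let $\lambda,\mu,u^-,u^+$ be rational. By Theorem \ref{main} and item 3 of Theorem \ref{resonance}, the system has at most two control sets, unless $A$ is a nonnegative multiple of the identity. Together with item 2, this proves the assertions about (\ref{example}) made in the introduction. Our argument does not decide whether a resonance can have algebraic parameters with $u^-/\mu$ or $u^+/\mu$ irrational.
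\end{remark}

\begin{remark}
Fix $\lambda>0$ and $\mu\neq0$, and let the range $\Omega=[-r,r]$ grow. For $r<|\mu|$, the boundary torus breaks into periodic control sets of type $(p,q)$ exactly once for each pair of coprime positive integers, in the order of the fractions $p/q$. As $r\to|\mu|$ the rotation number tends to infinity, and for $r\geq|\mu|$ the periodic orbit found in \cite{ADO} is the only control set on the boundary. Moreover, by item 1 of Theorem \ref{resonance}, the number of control sets is not locally constant at any point of $\PC$. In this sense the whole open set $\PC$ consists of bifurcation points.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ADM}
V. Ayala, A. Da Silva and E. Mamani,
\emph{Control sets of linear control systems on $\R^2$. The complex case},
arXiv:2205.01808 (2022).

\bibitem{ADO}
V. Ayala, A. Da Silva and A. Otero Robles,
\emph{Dynamics of LCSs on the group of proper motions},
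arXiv:2205.02947 (2022).

\bibitem{Baker}
A. Baker,
\emph{Transcendental Number Theory},
Cambridge University Press, 1975.

\bibitem{COW}
V. Chonev, J. Ouaknine and J. Worrell,
\emph{On the Skolem problem for continuous linear dynamical systems},
Proceedings of ICALP, 2016.

\bibitem{CK}
F. Colonius and W. Kliemann,
\emph{The Dynamics of Control},
Birkh\"auser, Boston, 2000.

\bibitem{DS}
A. Da Silva,
\emph{Existence and uniqueness of control sets with a nonempty interior for linear control systems on solvable groups},
arXiv:2501.07757 (2025).

\bibitem{DD}
A. Da Silva and O. Duman,
\emph{Classification and controllability of linear control systems on the special Euclidean group $SE(3)$},
arXiv:2612.26578 (2026).

\bibitem{DGO}
A. Da Silva, L. Grama and A. Otero Robles,
\emph{Control sets of one-input linear control systems on solvable, nonnilpotent 3D Lie groups},
arXiv:2310.02176 (2023).

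\bibitem{DKA}
A. Da Silva, E. Kizil and V. Ayala,
\emph{Linear control systems on a 4D solvable Lie group used to model primary visual cortex $V1$},
arXiv:2510.27445 (2025).

\bibitem{Dav}
A. A. Davydov,
\emph{Qualitative Theory of Control Systems},
Translations of Mathematical Monographs 141, American Mathematical Society, 1994.

\bibitem{MRL}
M. Maggiore, B. Rawn and P. Lehn,
\emph{Invariance kernels of single-input planar nonlinear systems},
SIAM Journal on Control and Optimization, 50 No 2 (2012), 1012--1037.

\bibitem{NBSN}
P. Nilsson, U. Boscain, M. Sigalotti and J. Newling,
\emph{Invariant sets of defocused switched systems},
52nd IEEE Conference on Decision and Control, 2013; hal-00923634.

\end{thebibliography}
\end{document}
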